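# A Short Proof of the Limit Theorems for Poisson Process Estimators from Aggregated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulative rate function of a nonhomogeneous Poisson process can be estimated from $n$ independent realizations by counting events in bins of width $\delta_n$ and interpolating linearly. Henderson proved that this estimator is almost surely uniformly consistent on a bounded interval if $\delta_n\to0$. He also proved that it is asymptotically normal at a point if $\delta_n=o(n^{-1/4})$ and the rate is Lipschitz near that point. We give a simpler proof under the same hypotheses, using one monotonicity bound and one second-moment bound. We also reprove his results for the corresponding estimator of the rate function.

## 1 Introduction

Arrivals whose intensity varies over time are commonly modeled by a nonhomogeneous Poisson process (NHPP). Write $N(a,b)$ for the number of events of a counting process $N$ in $[a,b)$.

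**Definition 1** *Let $\lambda\ge0$ be locally integrable on $[0,\infty)$, and put $\Lambda(t)=\int_0^t\lambda(s)\,ds$. A counting process $N$ is a NHPP with rate function $\lambda$ and cumulative rate function $\Lambda$ if*

1. *its counts in disjoint intervals are independent, and*
2. *each $N(a,b)$ has the Poisson distribution with mean $\Lambda(b)-\Lambda(a)$.*

The task is to estimate $\Lambda$ and $\lambda$ on a bounded interval $[0,T)$ from independent copies $N_1,\dots,N_n$ of $N$.

Leemis [4] proves a strong law and a central limit theorem (CLT) for an estimator of $\Lambda$ built from individual event times. When only bin counts are recorded, one can instead fit a piecewise-constant rate, as in Law and Kelton [3]. Henderson [2] analyzes that method for bins of a common width $\delta_n\to0$. His main result [2, Proposition 2] is a uniform strong law and a CLT for the resulting estimator of $\Lambda$, and a companion result [2, Proposition 4] treats $\lambda$. Bladt and Lemvig [1] obtain analogues of the companion result for transition rates of Markov and semi-Markov processes, under stronger smoothness assumptions.

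Henderson's proof is the only earlier proof of the main result that we know. It reaches the strong law in two stages, first pointwise and then uniformly. For the CLT it represents the estimator by two independent Poisson variables, computes the moment generating function, and controls the terms of a Taylor expansion.

Our proof obtains the uniform strong law in a single stage. For the CLT, it shows in one inequality that aggregation changes the sample mean by $o(n^{-1/2})$ in root mean square. No transform, series expansion or independence of increments is needed. The following textbook facts are used, where $\Rightarrow$ is convergence in distribution and $\mathcal N(0,0)$ is the point mass at $0$.

* If $\bar X_n$ is the average of the first $n$ terms of an i.i.d. sequence with mean $\mu$ and variance $\sigma^2<\infty$, then $\bar X_n\to\mu$ almost surely and $\sqrt n(\bar X_n-\mu)\Rightarrow\mathcal N(0,\sigma^2)$.
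* If $X_n\Rightarrow X$ and $EY_n^2\to0$, then $X_n+Y_n\Rightarrow X$ (Slutsky's lemma).

The first fact is applied only to the counts $N_i(0,s)$ at fixed times $s$, which do not involve the bins.

The ingredients of the proof have earlier sources. The use of monotonicity on a finite grid comes from the usual proof of the Glivenko–Cantelli theorem and also appears in [2]. The remainder $R_n$ below and its domination by the count in one bin are in [2], where they serve only for the strong law. The order $\delta_n^2$ of the bias is found there too. Comparing a smoothed estimator with an unsmoothed one through variance and bias is standard for smoothed empirical processes; see Yukich [6] and van der Vaart [5]. Our contribution is the shorter argument assembled from these ideas.

Section 2 proves the main result, and Section 3 proves the companion result.

## 2 Estimating the Cumulative Rate Function

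Let $\delta_n>0$ be deterministic. For $t\in[0,T)$ put

$$a=\lfloor t/\delta_n\rfloor\delta_n,\qquad b=a+\delta_n,\qquad w=\frac{t-a}{b-a},\qquad m_n=\frac1{b-a}\int_a^b\lambda(s)\,ds.$$

Thus $[a,b)$ is the bin containing $t$, the number $w\in[0,1)$ is the relative position of $t$ in it, and $m_n$ is the average rate over it. All four quantities depend on $n$ and $t$. The estimator of [2] is

$$\Lambda_n(t)=(1-w)\bar N_n(a)+w\bar N_n(b),\qquad\text{where}\quad \bar N_n(s)=\frac1n\sum_{i=1}^nN_i(0,s).\tag{1}$$

As in [2], the last bin is counted in full even if it extends beyond $T$. Remark 2 covers the alternative of cutting it off at $T$.

**Proposition 1** (Henderson [2, Proposition 2]) *Let $\delta_n\to0$.*

1. *Almost surely, $\sup_{t\in[0,T)}|\Lambda_n(t)-\Lambda(t)|\to0$.*
2. *Fix $t\in[0,T)$. If $\lambda$ is Lipschitz near $t$ and $\delta_n=o(n^{-1/4})$, then*
$$\sqrt n\,(\Lambda_n(t)-\Lambda(t))\Rightarrow\mathcal N(0,\Lambda(t)).$$

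**Proof:**

*Part 1.* Fix $h>0$, let $G$ be the finite set of multiples of $h$ in $[0,T)$, and take $n$ so large that $\delta_n\le h$. For any $t\in[0,T)$, the point $u=\lfloor a/h\rfloor h\in G$ satisfies $u\le a\le t<b\le u+2h$. Since $\bar N_n$ and $\Lambda$ are nondecreasing, (1) gives

$$\bar N_n(u)-\Lambda(u+2h)\;\le\;\Lambda_n(t)-\Lambda(t)\;\le\;\bar N_n(u+2h)-\Lambda(u).\tag{2}$$

Apply the strong law at the finitely many times $u$ and $u+2h$ with $u\in G$. Almost surely,

$$\limsup_{n\to\infty}\sup_{t\in[0,T)}|\Lambda_n(t)-\Lambda(t)|\le\max_{u\in G}\,[\Lambda(u+2h)-\Lambda(u)].$$

The right side tends to $0$ along $h=1,\frac12,\frac13,\dots$, because $\Lambda$ is uniformly continuous on $[0,T+2]$.

*Part 2.* By (1), the remainder $R_n=\Lambda_n(t)-\bar N_n(t)$ is the average of $n$ independent copies of

$$D_n=wN(a,b)-N(a,t).$$

Both $wN(a,b)$ and $N(a,t)$ lie in $[0,N(a,b)]$, so $|D_n|\le N(a,b)$. Let $K$ be a Lipschitz constant for $\lambda$ near $t$. For large $n$ we have $|m_n-\lambda(s)|\le K\delta_n$ on $[a,b]$, so

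$$|ED_n|=\left|\int_a^t(m_n-\lambda(s))\,ds\right|\le K\delta_n^2.$$

Therefore

$$nER_n^2=\operatorname{Var}D_n+n(ED_n)^2\le E[N(a,b)^2]+K^2n\delta_n^4\longrightarrow0,\tag{3}$$

since $E[N(a,b)^2]=\mu_n+\mu_n^2$ with $\mu_n=\Lambda(b)-\Lambda(a)\to0$. The ordinary CLT gives $\sqrt n(\bar N_n(t)-\Lambda(t))\Rightarrow\mathcal N(0,\Lambda(t))$. By (3) and Slutsky's lemma, adding $\sqrt nR_n$ does not change this limit. ■

The next two remarks record what else the argument gives.

**Remark 1** If $\lambda\le M$ near $t$, then $|ED_n|\le M\delta_n$ for large $n$. The CLT therefore also holds when $\lambda$ is merely bounded near $t$ and $\delta_n=o(n^{-1/2})$. This includes the variant in [2, Remark 1].

More generally, $n\operatorname{Var}R_n\to0$ whenever $\delta_n\to0$, with no smoothness assumption. Hence

$$\sqrt n\,(\Lambda_n(t)-\Lambda(t))-\sqrt n\,ED_n\Rightarrow\mathcal N(0,\Lambda(t)),$$

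and the conclusion of Part 2 holds exactly when $\sqrt n\,ED_n\to0$. For example, take $\lambda(s)=s$, $t>0$ and $\delta_n=t/(\lfloor n^{1/4}\rfloor+\frac12)$. Then $t$ is the midpoint of its bin, and $\sqrt n\,ED_n=\sqrt n\,\delta_n^2/8\to t^2/8$. So $o(n^{-1/4})$ cannot be weakened to $O(n^{-1/4})$.

**Remark 2** The proof applies unchanged to any deterministic partitions of $[0,T)$ into intervals $[a,b)$ of length at most $\delta_n$.

Nor is the Poisson assumption essential. Let $N$ be any counting process with $EN(0,s)=\int_0^s\lambda$ and $E[N(0,s)^2]<\infty$ for all $s$. The expected number of events exactly at $t$ is zero, so $N(a,b)\to0$ almost surely. Since $N(a,b)\le N(0,T+1)$ for large $n$, dominated convergence gives $E[N(a,b)^2]\to0$, as (3) requires. Proposition 1 therefore holds for $N$, with limiting variance $\operatorname{Var}N(0,t)$ in place of $\Lambda(t)$.

## 3 Estimating the Rate Function

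The estimator of $\lambda(t)$ is the slope of $\Lambda_n$ on the bin containing $t$:

$$\lambda_n(t)=\frac{S_n}{n\delta_n},\qquad S_n=\sum_{i=1}^nN_i(a,b).$$

We again assume that $N$ is a NHPP. Then $S_n$ is Poisson with mean $n\delta_nm_n$, so

$$E(\lambda_n(t)-\lambda(t))^2=\frac{m_n}{n\delta_n}+(m_n-\lambda(t))^2.\tag{4}$$

Henderson uses this decomposition to choose the bin width, and uses moment generating functions for the limit theorems. Those calculations can be replaced by (4) and the classical normal approximation: if $S$ is Poisson with mean $\mu$, then $(S-\mu)/\sqrt\mu\Rightarrow\mathcal N(0,1)$ as $\mu\to\infty$. The saving here is smaller than in Section 2.

**Proposition 2** (Henderson [2, Proposition 4]) *Let $\delta_n\to0$ and $n\delta_n\to\infty$, and fix $t\in[0,T)$.*

1. *If $\lambda$ is continuous near $t$, then $\lambda_n(t)\to\lambda(t)$ in mean square, and hence in probability.*
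2. *If $\lambda$ is Lipschitz near $t$ and $\delta_n=o(n^{-1/3})$, then*
$$\sqrt{n\delta_n}\,(\lambda_n(t)-\lambda(t))\Rightarrow\mathcal N(0,\lambda(t)).$$
3. *Let $\lambda$ be continuously differentiable near $t$. If $\lambda'(t)\ne0$ and $\lambda(t)>0$, then for large $n$ the mean squared error has an upper bound, given in (5), whose minimizing width satisfies*
$$\delta_n^*\sim\left(\frac{\lambda(t)}{2\lambda'(t)^2}\right)^{1/3}n^{-1/3}.$$
*Whatever the values of $\lambda(t)$ and $\lambda'(t)$, the sequence $\sqrt{n\delta_n}\,(\lambda_n(t)-\lambda(t))$ is tight if $\delta_n=O(n^{-1/3})$.*

The condition $\lambda(t)>0$ is implicit in [2], where it is deduced from $\lambda'(t)\ne0$ and $\lambda\ge0$. That deduction is valid for every $t>0$. We state the condition only to exclude the case $t=0$, $\lambda(0)=0$, in which the formula would give width zero.

**Proof:**

*Part 1.* Continuity gives $m_n\to\lambda(t)$, so both terms in (4) tend to $0$.

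*Part 2.* Write

$$\sqrt{n\delta_n}\,(\lambda_n(t)-\lambda(t))=\frac{S_n-ES_n}{\sqrt{n\delta_n}}+\sqrt{n\delta_n}\,(m_n-\lambda(t)).$$

With $K$ a local Lipschitz constant, the second term is eventually at most $K\sqrt{n\delta_n^3}\to0$ in absolute value. The first term has mean $0$ and variance $m_n\to\lambda(t)$. If $\lambda(t)=0$, it tends to $0$ in mean square. If $\lambda(t)>0$, then $ES_n\to\infty$, and the normal approximation gives the limit $\mathcal N(0,\lambda(t))$.

*Part 3.* Put $d_n=\max(\delta_n,n^{-1/4})$. For large $n$, let $K_n$ be the maximum of $|\lambda'|$ within distance $d_n$ of $t$, so that $K_n\to|\lambda'(t)|$. For any width $\delta\le d_n$, the average rate over the bin containing $t$ is within $K_n\delta$ of $\lambda(t)$. By (4), the mean squared error at that width is at most

$$B_n(\delta)=\frac{\lambda(t)}{n\delta}+\frac{K_n}{n}+K_n^2\delta^2.\tag{5}$$

When $\lambda(t)>0$ and $\lambda'(t)\neq0$, this convex function is minimized at $\delta_n^*=(\lambda(t)/(2K_n^2n))^{1/3}$. That width has the stated asymptotic form and is eventually below $d_n$.

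Finally, if $\delta_n=O(n^{-1/3})$, then

$$n\delta_nB_n(\delta_n)=\lambda(t)+K_n\delta_n+K_n^2n\delta_n^3$$

is bounded. The variables $\sqrt{n\delta_n}\,(\lambda_n(t)-\lambda(t))$ thus have bounded second moments, and Chebyshev's inequality gives tightness. ■

## References

[1] M. Bladt and R. F. Lemvig. Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694, 2026.

[2] S. G. Henderson. Estimation for nonhomogeneous Poisson processes from aggregated data. *Operations Research Letters*, 31:375–382, 2003. Result numbers refer to the manuscript of November 22, 2002.

[3] A. M. Law and W. D. Kelton. *Simulation Modeling and Analysis*. McGraw-Hill, New York, 3rd edition, 2000.

[4] L. M. Leemis. Nonparametric estimation of the cumulative intensity function for a nonhomogeneous Poisson process. *Management Science*, 37(7):886–900, 1991.

[5] A. W. van der Vaart. Weak convergence of smoothed empirical processes. *Scandinavian Journal of Statistics*, 21:501–504, 1994.

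[6] J. E. Yukich. Weak convergence of smoothed empirical processes. *Scandinavian Journal of Statistics*, 19:271–279, 1992.
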